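\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\X}{\mathcal X}

\begin{document}

\title{Conditions for almost global and intermittent synchronization of globally pulse-coupled oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ identical phase oscillators with global pulse coupling. The phase response curve $Z$ is of class $C^3$ and vanishes at the threshold, and pulses preserve the order of the phases. L\"ucken and Yanchuk gave local stability conditions for the one- and two-cluster states of this system. They also observed numerically that an unstable synchronous state can attract, with ever rarer beats. We prove two nonlocal results.

First, let the pulse map satisfy a negative Schwarzian condition, which holds for instance if $Z'''<0$. Then every periodic state with two or more clusters is unstable, and up to time $T$ almost every orbit spends only a time $O(\log T)$ outside any given neighborhood of synchrony. Almost every orbit converges to synchrony if synchrony is linearly stable, and beats forever otherwise.

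Second, let $Z$ have zero slope and positive curvature on both sides of the threshold. Assume that one oscillator, placed ahead of the others, is repelled at quadratic order and runs through a homoclinic loop. If $Z''(0)<Z''(2\pi)$, this loop attracts an open set and the beat times grow doubly exponentially. If $Z''(0)>Z''(2\pi)$, it attracts no state with distinct phases. This covers the family simulated by L\"ucken and Yanchuk when $N$ exceeds an explicit bound.
\end{abstract}

\section{Introduction}

Neurons, pacemaker cells and fireflies interact through signals that are short compared with their period \cite{PRK,MS}. A standard model for such populations consists of phase oscillators that emit a pulse at a threshold. The phase response curve (PRC) $Z$ gives the shift that a pulse causes in the receiver. One would like to read off from $Z$ whether a typical population synchronizes or splits into clusters.

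Global answers are known for several types of PRC. Mirollo and Strogatz \cite{MS} proved synchronization from almost all initial states for increasing PRCs, in a model where oscillators pushed over the threshold are absorbed by the firing group. For weak coupling, Aeyels and Wylleman \cite{AW} relaxed the assumption to $Z'(\varphi)+Z'(2\pi-\varphi)>0$. Other results concern monotone PRCs \cite{MaS,CT}, or delay--advance PRCs and partially synchronized initial states \cite{PC}. In many neuron models, however, $Z(0)=Z(2\pi)=0$. Then $Z'$ has mean zero, so the conditions of \cite{MS,AW} fail, and weak pulses cause no absorption.

For such PRCs, Goel and Ermentrout \cite{GE} determined the linear stability of synchrony. L\"ucken and Yanchuk \cite{LY} added stability conditions for two-cluster states of large populations and described how these states bifurcate from synchrony. They also found \emph{intermittent synchronization}: synchrony is unstable, yet orbits stay near it for longer and longer times, separated by short beats. They attributed this to homoclinic connections. The existence of a connection is proved in \cite{LY2}, but its attractivity rests on simulations in both papers, and we know of no later proof. The effect differs from the unstable attractors of \cite{TWG}, which occur in a noninvertible system with delay. It also differs from slow switching between two-cluster states \cite{HMM,KK}.

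In this paper we pass from local stability to the long-time behavior of orbits, at finite $N$ and without averaging. Throughout, $Z\in C^3$ vanishes at the threshold and pulses preserve the phase order.

Theorem~\ref{thm:global} treats an open class of PRCs, defined by a sign condition on a Schwarzian derivative. In this class almost every orbit synchronizes in time average, at the rate $(\log T)/T$, whether or not synchrony is stable. The linear condition of \cite{GE,LY} is necessary and sufficient for almost every orbit to converge. If a multiplier exceeds one, almost every orbit is intermittent and the rate is sharp.

Theorem~\ref{thm:loop} treats PRCs with zero slope and positive curvature at the threshold, such as those simulated in \cite{LY}. It assumes that a single advanced oscillator is repelled at quadratic order and follows a homoclinic loop. It shows that the sign of $Z''(2\pi)-Z''(0)$, when nonzero, decides whether the loop attracts an open set, and it gives the growth law of the beat times. For PRCs with zero slope we also prove that the quadratic stability conditions, derived in \cite{LY} along two-cluster directions only, imply stability in the full phase space.

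Several ideas come from earlier work. Volume expansion is the tool of \cite{MS}. Singular densities as certificates of almost global convergence are due to Rantzer \cite{R} and were applied to smoothly coupled oscillators in \cite{Ku}. The inverse product of the coordinates is a classical Dulac function on a simplex \cite{HS}. The properties of the Schwarzian that we use are standard \cite{dMvS}. Cross-ratios and cyclic products of phase differences are familiar from sinusoidally coupled oscillators \cite{WS,MMS}.

Section~\ref{sec:system} introduces the system and Sec.~\ref{sec:volume} proves the volume inequality. It is applied to cluster states in Sec.~\ref{sec:clusters} and to the synchronous state in Sec.~\ref{sec:global}. Section~\ref{sec:flat} deals with PRCs of zero slope. Examples follow in Sec.~\ref{sec:examples}, and the longer estimates are in the Appendix.

\section{The system}\label{sec:system}

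The phases of $N\ge2$ oscillators grow with unit speed in $[0,2\pi]$. An oscillator that reaches $2\pi$ emits a spike and is reset to $0$. Every other phase then jumps according to
\[
\mu(\varphi)=\varphi+\frac{\varkappa}{N}Z(\varphi),\qquad \varkappa>0 .
\]
Simultaneous spikes are applied one after another. We always assume
\begin{equation}\label{eq:standing}
Z\in C^3[0,2\pi],\qquad Z(0)=Z(2\pi)=0,\qquad \mu'>0\ \text{ on }[0,2\pi].
\end{equation}
This is the model of \cite{LY}. The derivatives of $Z$ at $0$ and $2\pi$ need not agree. Positive constants $c,C$ may depend on $\mu$ and $N$, and $u\asymp v$ means $cv\le u\le Cv$.

Just after a spike, order the phases as $2\pi\ge\varphi_1\ge\dots\ge\varphi_N=0$ and introduce the gaps
\[
x_0=2\pi-\varphi_1,\qquad x_j=\varphi_j-\varphi_{j+1}\quad(1\le j<N),
\]
with indices modulo $N$. The state space is the simplex $\X=\{x_j\ge0,\ \sum x_j=2\pi\}$. Its interior consists of the states with distinct phases. ``Almost every'' refers to Lebesgue measure on $\X$.

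The next spike occurs after the time $x_0$, when the phases are $\psi_j=\varphi_j+x_0$. Put $\psi_{N+1}=0$. The intervals $I_j=[\psi_{j+1},\psi_j]$, $1\le j\le N$, have lengths $x_j$ and partition $[0,2\pi]$. After renumbering the oscillators we obtain the \emph{firing map}
\[
F(x)_{j-1}=|\mu(I_j)|,\qquad 1\le j\le N .
\]
It is a diffeomorphism of $\X$, and $K=F^N$ is the return map. The affine map $(\varphi_1,\dots,\varphi_{N-1})\mapsto(\psi_2,\dots,\psi_N)$ preserves volume, so
\begin{equation}\label{eq:det}
|\det DF|=\prod_{j=2}^N\mu'(\psi_j).
\end{equation}
A spike multiplies each gap by the mean of $\mu'$ over its interval. Hence there are a constant $C_0>1$ and positive functions $M_j\in C^2(\X)$ with
\begin{equation}\label{eq:gaps}
C_0^{-1}x_j\le F(x)_{j-1}\le C_0x_j,\qquad K(x)_j=x_jM_j(x).
\end{equation}

Each vertex $v_j=\{x_j=2\pi\}$ represents the synchronous state, and $F(v_j)=v_{j-1}$. We measure the distance from synchrony by the width
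\[
\Delta(x)=2\pi-\max_jx_j ,
\]
the length of the shortest arc that contains all phases. Its value at time $t$ is written $\Delta(t)$. It is constant between spikes and changes at most by the factor $C_0$ at a spike.

During one return, each gap serves once as the waiting time. Some gap is at least $2\pi/N$, so a return lasts between $2\pi/(NC_0^N)$ and $2\pi N$. Thus $n$ returns take a time $\asymp n$, and the integral of $\Delta(t)$ over a return starting at $x$ is $\asymp\Delta(x)$. We use this to pass between sums and time integrals.

The edge $\Pi_j$ from $v_0$ to $v_j$ consists of two-cluster states with $j$ oscillators ahead by $\delta=x_j$. As in \cite{LY}, $K$ acts on it by
\[
Y_j(\delta)=\mu^{N-j}\bigl(2\pi-\mu^j(2\pi-\delta)\bigr).
\]
The multipliers of the synchronous state are \cite{GE}
\[
\lambda_j=M_j(v_0)=Y_j'(0)=Y_{N-j}'(2\pi)=\mu'(0)^{N-j}\mu'(2\pi)^j,\qquad 1\le j<N .
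\]
Linear stability means that $\lambda_{\max}=\max_j\lambda_j<1$.

\section{Volume expansion by the firing map}\label{sec:volume}

Let $S\mu=\mu'''/\mu'-\frac32(\mu''/\mu')^2$ be the Schwarzian derivative. We consider the condition
\begin{equation}\tag{S}
S\mu+q\,(\mu'^2-1)<0\ \text{ on }[0,2\pi]\qquad\text{for some constant }q<\tfrac12 .
\end{equation}
It is open in the $C^3$ topology. If $Z'''<0$, it holds with $q=0$ for all $\varkappa$ and $N$ allowed by \eqref{eq:standing}.

In the three cases $q=2\omega^2>0$, $q=0$ and $q=-2\omega^2<0$, with $\omega>0$, put respectively
\[
g(x)=\frac{\sin\omega x}{\omega},\quad x,\quad\frac{\sinh\omega x}{\omega};
\qquad
U(\varphi)=\tan\omega(\varphi-\pi),\quad\varphi-\pi,\quad\tanh\omega(\varphi-\pi).
\]
Since $q<\frac12$, the function $U$ is smooth on $[0,2\pi]$ with $U'>0$, and $g(x)\asymp x$ there. Moreover,
\begin{equation}\label{eq:U}
SU=q,\qquad U(s')-U(s)=g(s'-s)\sqrt{U'(s)U'(s')} .
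\end{equation}
For $f=U\circ\mu\circ U^{-1}$, the chain rule gives $(Sf\circ U)\,U'^2=S\mu+q(\mu'^2-1)$. So (S) says that $Sf<0$. On the interior of $\X$ we use the infinite measure
\[
d\nu=\frac{dx}{g(x_0)\cdots g(x_{N-1})} .
\]

\begin{lemma}\label{lem:volume}
Assume (S). Then $\mu'(0)\mu'(2\pi)<1$. The Jacobian of $F$ with respect to $\nu$ is $e^{\Phi}$, where $\Phi$ extends continuously to $\X$ and satisfies $\Phi\ge c\Delta$.
\end{lemma}

\begin{proof}
The function $G(u,v)=\log\int_0^1f'(u+r(v-u))\,dr$ is $C^2$ on the square $U([0,2\pi])^2$. Let $\Theta=-\partial_u\partial_vG$. Direct differentiation gives
\[
\Theta(u,u)=-\tfrac16Sf(u)>0,\qquad
\Theta(u,v)=\frac1{(v-u)^2}-\frac{f'(u)f'(v)}{(f(v)-f(u))^2}\quad(u\ne v).
\]
The function $p=(f')^{-1/2}$ satisfies $p''=-\frac12p\,Sf>0$. On $(u,v)$ it therefore lies below its chord $\bar p$, and
\[
f(v)-f(u)=\int_u^vp^{-2}>\int_u^v\bar p^{\,-2}=(v-u)\sqrt{f'(u)f'(v)} .
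\]
Thus $\Theta$ is positive on the whole square, and it has a positive minimum.

For $I=[s,s']$ with $U(I)=[u,v]$, define
\[
D(I)=\frac12\iint_{U(I)^2}\Theta=G(u,v)-\frac{G(u,u)+G(v,v)}2 .
\]
By \eqref{eq:U},
\[
D(I)=\log\frac{g(|\mu(I)|)}{g(|I|)\sqrt{\mu'(s)\mu'(s')}} .
\]
In particular, $-\frac12\log\bigl(\mu'(0)\mu'(2\pi)\bigr)=D([0,2\pi])>0$.

Now sum $D(I_j)$ over the partition. Each of $\psi_2,\dots,\psi_N$ occurs twice as an endpoint, while $0$ and $2\pi$ occur once. With \eqref{eq:det} we obtain
\begin{align*}
\Phi&=\log|\det DF|-\sum_j\log\frac{g(|\mu(I_j)|)}{g(|I_j|)}\\
&=D([0,2\pi])-\sum_jD(I_j)
=\frac12\sum_{i\ne j}\iint_{U(I_i)\times U(I_j)}\Theta .
\end{align*}
The last expression is continuous on $\X$. It is at least
\[
c\sum_{i\ne j}x_ix_j=c\sum_ix_i(2\pi-x_i)\ge2\pi c\,\Delta(x).\qedhere
\]
\end{proof}

\section{Dynamics in cluster subspaces}\label{sec:clusters}

Under (S), the multipliers $\lambda_j$ determine the whole dynamics on the two-cluster edges.

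\begin{lemma}\label{lem:edges}
Assume (S). If $\lambda_j\ge1$, then $Y_j(\delta)>\delta$ on $(0,2\pi)$. If $\lambda_{N-j}\ge1$, then $Y_j(\delta)<\delta$ there. In both cases $\Pi_j$ is a homoclinic connection of the synchronous state. Otherwise $Y_j$ has exactly one interior fixed point, and this point is repelling.
\end{lemma}

\begin{proof}
Since $U(2\pi-\varphi)=-U(\varphi)$, the map $y=U\circ Y_j\circ U^{-1}$ is a composition of copies of $f$ and of $u\mapsto-u$. Hence $Sy<0$, and $(y')^{-1/2}$ is strictly convex.

Suppose that $y$ has an interior fixed point. By the mean value theorem, $y'=1$ somewhere on each side of it. Convexity then gives $y'>1$ at the fixed point and $y'<1$ at both endpoints. So all interior fixed points are repelling, and there is at most one. It can exist only if $\lambda_j,\lambda_{N-j}<1$, and then it does exist by the intermediate value theorem.

Finally, $\lambda_j\lambda_{N-j}<1$ by Lemma~\ref{lem:volume}. If one factor is at least one, the other is less than one, and this fixes the sign of $Y_j(\delta)-\delta$.
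\end{proof}

Next, let $x^*=K^n(x^*)$ be a periodic state with $m\ge2$ clusters of sizes $N_1,\dots,N_m$. The case $m=N$ is included. Let $\Lambda_i$ be the product of the values of $\mu'$ at the phase of cluster $i$, taken over all spikes of the other clusters during one period.

\begin{proposition}\label{prop:clusters}
The multipliers of $x^*$ are the intra-cluster multipliers
\begin{equation}\label{eq:intra}
\Lambda_i\bigl(\mu'(0)^{N_i-r}\mu'(2\pi)^r\bigr)^n,\qquad 1\le i\le m,\quad1\le r<N_i,
\end{equation}
and $m-1$ inter-cluster multipliers, whose product has modulus $\Lambda_1\cdots\Lambda_m$. If (S) holds, then $\Lambda_1\cdots\Lambda_m>1$, so $x^*$ is unstable even within its cluster subspace.
\end{proposition}

\begin{proof}
As coordinates, use all gaps except one that is nonzero at $x^*$. By \eqref{eq:gaps}, the row of $DK^n(x^*)$ that belongs to a vanishing gap has only its diagonal entry. This entry is the product of $\mu'$ over the successive positions of the gap. When cluster $i$ fires, the gap behind its $r$-th member sits at $2\pi$ for $r$ spikes and at $0$ for $N_i-r$ spikes. This gives \eqref{eq:intra}. By \eqref{eq:det},
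\[
|\det DK^n(x^*)|=\prod_i\Lambda_i^{N_i}\bigl(\mu'(0)\mu'(2\pi)\bigr)^{nN_i(N_i-1)/2}.
\]
Division by the numbers \eqref{eq:intra} leaves $\prod_i\Lambda_i$.

Under (S), every interior point $x$ satisfies
\[
\exp\sum_{k<nN}\Phi(F^kx)=|\det DK^n(x)|\prod_j\frac{g(x_j)}{g(K^n(x)_j)} .
\]
Let $x\to x^*$. The factors of the nonzero gaps tend to one, and the others tend to the reciprocals of \eqref{eq:intra}. So the right side tends to $\prod_i\Lambda_i$. The limit of the left side exceeds one by Lemma~\ref{lem:volume}.
\end{proof}

For $m=2$ and $n=1$, requiring these multipliers to be less than one gives the finite-$N$ form of the three stability conditions of \cite{LY}. Under (S) these conditions are never met, and neither are their analogues for more clusters or longer periods.

\section{Global attraction to the synchronous state}\label{sec:global}

\begin{theorem}\label{thm:global}
Assume \eqref{eq:standing} and (S), and let $N\ge2$. There are constants $C,\eta>0$, depending only on $\mu$ and $N$, with the following properties.
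\begin{enumerate}
\item[(a)] For almost every initial state and all sufficiently large $T$,
\[
\int_0^T\Delta(t)\,dt\le C\log T .
\]
\item[(b)] If $\lambda_{\max}<1$, then $\Delta(t)\to0$ exponentially for almost every initial state.
\item[(c)] If $\lambda_{\max}\ge1$, then $\limsup_{t\to\infty}\Delta(t)\ge\eta$ for every initial state with distinct phases.
\item[(d)] If $\lambda_{\max}>1$, then for almost every initial state, as $T\to\infty$,
\[
\bigl|\{t\le T:\Delta(t)>\eta\}\bigr|\asymp\int_0^T\Delta(t)\,dt\asymp\log T .
\]
\end{enumerate}
\end{theorem}

The idea is that time spent away from synchrony expands $\nu$ exponentially, while the $\nu$-volume that can be reached in $n$ steps grows only polynomially.

\begin{proof}
(a) For $r\ge1$ let $\X_r=\{x:\min_jx_j\ge e^{-r}\}$. Split $\X_r$ according to which gap is largest. That gap is at least $2\pi/N$. Integrating over the other gaps and using $g(x)\asymp x$, we find $\nu(\X_r)\le Cr^{N-1}$.

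By \eqref{eq:gaps}, $F^n(\X_r)\subset\X_{r+n\log C_0}$. Since $F$ is injective,
\[
\int_{\X_r}\exp\Bigl(\sum_{k<n}\Phi\circ F^k\Bigr)d\nu=\nu(F^n\X_r)\le C(r)\,n^{N-1}.
\]
The part of $\X_r$ on which the sum exceeds $(N+1)\log n$ therefore has measure at most $C(r)n^{-2}$. Apply the Borel--Cantelli lemma for each integer $r$. Together with Lemma~\ref{lem:volume}, this shows that for almost every $x$ and all large $n$,
\[
c\sum_{k<n}\Delta(F^kx)\le(N+1)\log n .
\]

(b) By (a), almost every orbit comes arbitrarily close to a vertex, and hence to $v_0$. Near $v_0$ the factors $M_1,\dots,M_{N-1}$ are bounded by a constant less than one. So all small gaps decay exponentially.

(c), (d) Let $\eta$ be small and suppose that $\Delta(F^nx)\le\eta$ for $n_1\le n\le n_2$. By \eqref{eq:gaps} the largest gap remains the largest, and its index drops by one at each spike. Hence every $N$-th of these states lies in $V=\{x_0\ge2\pi-\eta\}$, and those states form a piece of a $K$-orbit. Choose $j$ with $\lambda_j=\lambda_{\max}$.

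Suppose first that $\lambda_j>1$. For small $\eta$ we have $M_j\ge(1+\lambda_j)/2$ on $V$. All gaps of $F^nx$ are at least $C_0^{-n}\min_ix_i$. Hence $n_2<Cn_1$ for large $n_1$, with $C>1$ independent of $x$. So every range $[n,Cn]$ with $n$ large contains a spike after which $\Delta>\eta$. Then $\Delta>\eta C_0^{-N}$ during a full return. After renaming $\eta$, this proves (c) in the present case, as well as the lower bounds in (d). The upper bounds follow from (a).

Now suppose that $\lambda_j=1$. By Lemma~\ref{lem:volume} this forces $\mu'(0)\ne\mu'(2\pi)$. Thus $\lambda_i$ is strictly monotone in $i$, and $\lambda_i<1$ for $i\ne j$. Assume that a $K$-orbit with positive gaps stays in $V$ forever. For small $\eta$ the gaps $x_i$ with $i\ne0,j$ then decay exponentially. Since $\log M_j$ is Lipschitz,
\[
\log M_j(x)\ge\log\frac{Y_j(x_j)}{x_j}-C\sum_{i\ne0,j}x_i .
\]
The first term is positive by Lemma~\ref{lem:edges}, and the second is summable along the orbit. So $x_j$ stays away from zero. The first term is then bounded below by a positive constant, which forces $x_j\to\infty$. This is impossible.
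\end{proof}

The sign in (S) matters. If the opposite strict inequality holds, the proof of Lemma~\ref{lem:volume} gives $\mu'(0)\mu'(2\pi)>1$. Then the continuous function $\sum_j\log M_j$ takes the value $\sum_j\log\lambda_j>0$ at every vertex. Along an orbit with distinct phases and $T^{-1}\int_0^T\Delta\,dt\to0$, the product of the gaps would tend to infinity. So no such orbit exists.

\section{PRCs with zero slope at the threshold}\label{sec:flat}

We now assume $Z'(0)=Z'(2\pi)=0$. All $\lambda_j$ equal one, and (S) fails by Lemma~\ref{lem:volume}. Put $a=\mu''(0)/2$, $b=\mu''(2\pi)/2$, and
\[
\alpha_k=a(N-k)-bk,\qquad w_k=a(N-k)+bk,\qquad1\le k<N .
\]

\begin{lemma}\label{lem:normal}
Near $v_0$, for $1\le j<N$,
\begin{equation}\label{eq:normal}
\log M_j(x)=\sum_{k=1}^{N-1}\bigl(\alpha_k+\operatorname{sgn}(k-j)\,w_k\bigr)x_k+O(\Delta^2).
\end{equation}
\end{lemma}

\begin{proof}
During one return the small gaps change by $O(\Delta^2)$, so we may use their initial values. Consider the spike of oscillator $i$.

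If $i\le j$, gap $j$ occupies $[2\pi-s-x_j,2\pi-s]$ with $s=x_i+\dots+x_{j-1}$. It is multiplied by $1-b(2s+x_j)+O(\Delta^2)$. If $i>j$, it occupies $[s,s+x_j]$ with $s=x_{j+1}+\dots+x_{i-1}$. It is multiplied by $1+a(2s+x_j)+O(\Delta^2)$.

Sum the logarithms over $i$. The coefficient of $x_k$ is $-2bk$ for $k<j$, $\alpha_j$ for $k=j$, and $2a(N-k)$ for $k>j$.
\end{proof}

If $ab>0$, all $w_k$ have the same sign. In this case we write
\[
y_k=w_kx_k,\quad W=\sum_{k=1}^{N-1}y_k,\quad A_j=\sum_{k=1}^jy_k,\quad B_j=W-A_j,\quad h=\sum_{k=1}^{N-1}\alpha_kx_k .
\]
A superscript $+$ denotes the value after one return. Up to errors $O(W^2)$,
\begin{equation}\label{eq:blocks}
\begin{aligned}
\log(y_j^+/y_j)&=h+B_j-A_{j-1},&\qquad\log(W^+/W)&=h,\\
\log(A_j^+/A_j)&=h+B_j,&\log(B_j^+/B_j)&=h-A_j,
\end{aligned}
\end{equation}
whenever the denominators are nonzero. The first formula is \eqref{eq:normal}. The others follow by summing $y_k^+$ over a block of consecutive indices, because the products $y_ky_l$ within the block cancel. Apart from the common term $h$, the first formula is a time step of the integrable Lotka--Volterra system studied in \cite{KQV}.

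\subsection{Stability of the synchronous state}

By \eqref{eq:normal}, $Y_k(\delta)=\delta+\alpha_k\delta^2+O(\delta^3)$. The inequalities $\alpha_k<0$ are the conditions of \cite{LY} for stability along the two-cluster edges. They control all other directions too.

\begin{proposition}\label{prop:flat}
Let $Z'(0)=Z'(2\pi)=0$. The synchronous state is asymptotically stable if all $\alpha_k<0$, and unstable if some $\alpha_k>0$.
\end{proposition}

\begin{proof}
Instability is seen on $\Pi_k$. Let all $\alpha_k<0$. If $ab>0$, then $|W|\asymp\Delta$ near $v_0$, and \eqref{eq:blocks} gives $|W^+|\le|W|-cW^2$. If $ab\le0$, then $\alpha_k+\alpha_{N-k}=N(a-b)<0$ implies $a\le0\le b$. No coefficient in \eqref{eq:normal} is then positive, so
\[
\Delta^+\le\Delta+\sum_j\alpha_jx_j^2+O(\Delta^3)\le\Delta-c\Delta^2.\qedhere
\]
\end{proof}

\subsection{Stability of the homoclinic loop}

Let $\Gamma=\bigcup_iF^i(\Pi_1)$ be the set of states in which at least $N-1$ phases coincide. We assume
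\begin{equation}\tag{H}
N\ge3,\qquad0<Z''(2\pi)<(N-1)Z''(0),\qquad Y_1(\delta)>\delta\ \text{ on }(0,2\pi).
\end{equation}
Then $a,b>0$ and $\alpha_1>0$, so synchrony is unstable. The set $\Gamma$ is a homoclinic loop: the leading oscillator escapes, gains a full turn, and rejoins the others from behind.

\begin{theorem}\label{thm:loop}
Assume \eqref{eq:standing}, $Z'(0)=Z'(2\pi)=0$ and (H).
\begin{enumerate}
\item[(a)] Let $Z''(0)<Z''(2\pi)$ and put
\[
\rho=\frac{(N-1)b-a}{(N-1)b+a}\cdot\frac{(N-1)a+b}{(N-1)a-b}>1 .
\]
There is an open set $\mathcal B$ of states with distinct phases whose orbits converge to $\Gamma$. It has Lebesgue density one in $\X$ at every nonsynchronous point of $\Gamma$. For each orbit in $\mathcal B$ there are $\ell>0$ and beat times $t_1<t_2<\dots$ such that
\[
\inf_k\Delta(t_k)>0,\qquad\log t_k=\ell\rho^k+O(k),
\]
and $\Delta(t)\to0$ as $\min_k|t-t_k|\to\infty$. Moreover, $\int_0^T\Delta\,dt\asymp\log T$ as $T\to\infty$. The constants may depend on the orbit.
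\item[(b)] If $Z''(0)>Z''(2\pi)$, no orbit with distinct phases converges to $\Gamma$.
\end{enumerate}
\end{theorem}

In case (a), the number of beats up to time $T$ is $\log\log T/\log\rho+O(1)$. The density statement is close to Melbourne's notion of essential asymptotic stability \cite{M}. Part (a) is proved in the Appendix.

\begin{proof}[Proof of (b)]
Near $v_0$ let $P=Wx_1\cdots x_{N-1}$. By \eqref{eq:normal} and \eqref{eq:blocks}, the coefficient of $x_k$ in $\log(P^+/P)$ is $N\alpha_k+(2k-N)w_k$. That is,
\begin{equation}\label{eq:P}
\log\frac{P^+}P=2(a-b)\sum_kk(N-k)\,x_k+O(\Delta^2)\ge c\Delta .
\end{equation}
Near $v_i$, $0<i<N$, define $P$ by composing this function with $F^i$. Elsewhere let $P$ be the product of all gaps. Then $P\asymp\Delta\prod_jx_j$, so $\log(P^+/P)$ is bounded on the interior of $\X$. Since $F$ commutes with $K$, the lower bound in \eqref{eq:P} holds whenever $\Delta<\eta$, for some $\eta>0$.

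Let $z\in\Gamma$ be nonsynchronous. By (H), its $K$-orbit tends to a vertex. Near $v_0$ we have $1/W^+-1/W=O(1)$ by \eqref{eq:blocks}, and therefore $\sum_n\Delta(K^nz)=\infty$. The gain \eqref{eq:P} thus eventually outweighs the finitely many steps with $\Delta\ge\eta$. By continuity, there is $n\ge1$ such that $P(K^nx)\ge P(x)$ for all interior $x$ near $z$. Near a vertex the same holds with $n=1$.

An interior orbit converging to $\Gamma$ would therefore have an infinite subsequence along which $P$ does not decrease. But $N\ge3$, so some gap vanishes at each point of $\Gamma$, and $P\to0$ along such an orbit. This is a contradiction.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Cubic PRCs}

The curves $Z(\varphi)=\varphi(2\pi-\varphi)(\varphi+\gamma)$ have $Z'''=-6$, so Theorem~\ref{thm:global} applies whenever $\mu'>0$. Their slopes at the threshold are $Z'(0)=2\pi\gamma$ and $Z'(2\pi)=-2\pi(2\pi+\gamma)$.

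For $-2\pi\le\gamma\le0$ we have $\lambda_{\max}<1$, and almost every orbit synchronizes. For $\gamma>0$ the PRC is positive and unimodal, and
\[
\lambda_{\max}=\Bigl(1+\frac{2\pi\gamma\varkappa}N\Bigr)^{N-1}\Bigl(1-\frac{2\pi(2\pi+\gamma)\varkappa}N\Bigr).
\]
Almost every orbit converges if this number is less than one, and synchronizes intermittently otherwise. As $N\to\infty$ the number tends to $e^{2\pi\gamma\varkappa}>1$. Thus, for every $\gamma,\varkappa>0$, all large populations synchronize intermittently from almost every initial state.

\subsection{The family of L\"ucken and Yanchuk}

The simulations in \cite{LY,LY2} use
\[
Z_\beta(\varphi)=1-\cos\Bigl(\varphi-(1-2\beta)\frac{\varphi(2\pi-\varphi)}{2\pi}\Bigr).
\]
Let $0<\beta<1$. Then $Z_\beta$ has zero slope at the threshold, $Z_\beta''(0)=4\beta^2$, $Z_\beta''(2\pi)=4(1-\beta)^2$, and $|Z_\beta'|\le2$. The loop is known to exist for large $N$ \cite{LY2}. We show that \eqref{eq:standing} and (H) hold as soon as
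\begin{equation}\label{eq:N}
N-1>(1+2\varkappa)Q,\qquad Q=\max\Bigl\{\frac\beta{1-\beta},\frac{1-\beta}\beta\Bigr\}^2 .
\end{equation}
Only the inequality $Y_1(\delta)>\delta$ needs an argument.

First, $Z_\beta(2\pi-\delta)\le QZ_\beta(\delta)$. For $\beta\le\frac12$, put $s=(1-2\beta)\delta(2\pi-\delta)/(2\pi)$, so that $0\le s\le(1-2\beta)\delta$. Since $\sin x/x$ decreases on $(0,\pi)$,
\[
\frac{Z_\beta(2\pi-\delta)}{Z_\beta(\delta)}=\frac{\sin^2((\delta+s)/2)}{\sin^2((\delta-s)/2)}\le\Bigl(\frac{\delta+s}{\delta-s}\Bigr)^2\le Q .
\]
The case $\beta>\frac12$ follows from $Z_\beta(\varphi)=Z_{1-\beta}(2\pi-\varphi)$.

Now write $Y_1(\delta)=\mu^{N-1}(\delta-d)$ with $d=\frac\varkappa NZ_\beta(2\pi-\delta)$, and suppose that $Y_1(\delta)\le\delta$. Then all $N-1$ jumps take place within $[\delta-d,\delta]$, where $Z_\beta\ge Z_\beta(\delta)-2d$. Hence $(N-1)\frac\varkappa N(Z_\beta(\delta)-2d)\le d$. This gives $(N-1)Z_\beta(\delta)\le(1+2\varkappa)Z_\beta(2\pi-\delta)$, contrary to \eqref{eq:N}.

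Under \eqref{eq:N}, the loop therefore attracts an open set for $\beta<\frac12$, and no state with distinct phases for $\beta>\frac12$. The value $\beta=\frac12$ is the transition point seen numerically in \cite{LY}. For the parameters $\beta=0.3$ and $\varkappa=0.5$ used there, \eqref{eq:N} means $N\ge12$, and $N=50$ gives $\rho\approx1.24$.

\section{Discussion}

We have asked what typical orbits do when the PRC vanishes at the threshold. Under (S), synchrony attracts almost every orbit in time average, and no other periodic state is stable. The multipliers decide only whether the beats stop. For PRCs with zero slope that satisfy (H), the two one-sided curvatures at the threshold decide whether the homoclinic loop attracts, provided they differ.

The two mechanisms have different time scales. With a multiplier above one, the beats occupy a time of order $\log T$. In the case of zero slope, their number is of order $\log\log T$.

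Some questions remain open. Theorem~\ref{thm:global} does not identify which connections a typical orbit follows. Theorem~\ref{thm:loop} describes the basin near the loop, and we have not proved that it has full measure for $Z_\beta$ with $\beta<\frac12$. The case $Z''(0)=Z''(2\pi)$ is also not covered by that theorem.

\section{Appendix}

We prove Theorem~\ref{thm:loop}(a). Thus $0<a<b<(N-1)a$. The numbers $\sigma_k=\alpha_k/w_k$ lie in $(-1,1)$ and decrease strictly in $k$. Put
\[
\bar\sigma=-\sigma_{N-1},\qquad d_j=\sigma_j-\sigma_{j+1}>0\quad(1\le j\le N-2).
\]
Then $\bar\sigma>\sigma_1>0$ and $\rho=\bar\sigma/\sigma_1$. Also
\begin{equation}\label{eq:h}
h=-\bar\sigma W+\sum_jd_jA_j,\qquad\sum_jd_j=\sigma_1+\bar\sigma<2 .
\end{equation}

\subsection{Passage near the synchronous state}

Near $\Gamma$, a tight group of $N-1$ oscillators has inner gaps $\xi=(\xi_1,\dots,\xi_{N-2})$, which we assume positive. Let $X_j=\xi_1+\dots+\xi_j$. We describe the size of the group by
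\[
L(\xi)=-\log X_{N-2}
\]
and its shape by
\[
R(\xi)=\max\Bigl|\log\frac{|z_1-z_3|\,|z_2-z_4|}{|z_1-z_4|\,|z_2-z_3|}\Bigr| .
\]
The maximum runs over all choices of four distinct points from $\{0,X_1,\dots,X_{N-2},\infty\}$, with the usual convention at $\infty$. For $N=3$ we set $R=0$.

The number $R$ depends only on this point set up to M\"obius transformations. Multiplying the $\xi_j$ by factors $\asymp1$ changes $L$ and $R$ by $O(1)$. Moreover,
\begin{equation}\label{eq:R}
\log\frac{X_{N-2}}{X_1}\le R\le2\log\frac{X_{N-2}}{\min_j\xi_j} .
\end{equation}

\begin{lemma}\label{lem:passage}
For every sufficiently small $\eta>0$ and every $\eta_0\in(0,\eta^2)$ there are $\theta_0,L_0>0$ with the following property. Let $x$ have positive gaps and $\eta_0\le W(x)\le\eta^2$. Suppose that $\xi=(x_1,\dots,x_{N-2})$ satisfies $L\ge L_0$ and $R\le\theta_0L$.

Then the $K$-orbit of $x$ leaves $\{W\le\eta\}$, for the first time after $n_*<\infty$ returns. The exit state $\bar x$ satisfies $\eta/2\le w_1\bar x_1\le2\eta$. With $\bar\xi=(\bar x_2,\dots,\bar x_{N-1})$,
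\begin{gather}
L(\bar\xi)=\rho L+O(R+1),\qquad R(\bar\xi)\le R+O(1),\label{eq:LR}\\
\log n_*=\bar\sigma L+O(R+\log L),\qquad\sum_{n<n_*}W(K^nx)\asymp L .\label{eq:time}
\end{gather}
Up to the exit, the orbit stays within $O(e^{-cL})$ of $\Gamma$. The constants may depend on $\eta$ and $\eta_0$, but not on $x$.
\end{lemma}

\begin{proof}
\emph{Step 1: approximate solution.} Write $W(n)$ for the value after $n$ returns, and likewise for the other quantities. Let $\eta<1$ be so small that \eqref{eq:blocks} holds and $W^+\le2W$ on $\{W\le\eta\}$. Put
\[
\tau(n)=\sum_{k<n}W(k),\qquad E_n=\sum_{k<n}W(k)^2,\qquad\tau_j=\log\frac{B_j(0)}{A_j(0)}\quad(1\le j\le N-2).
\]
For large $L_0$ we have $B_j(0)\ge\eta_0/2$. By \eqref{eq:R},
\begin{equation}\label{eq:tauj}
\tau_j=-\log X_j+O(1)=L+O(R+1).
\end{equation}
So, for small $\theta_0$ and large $L_0$,
\begin{equation}\label{eq:spread}
0<\tau_{N-2}\le\dots\le\tau_1\le(1+\bar\sigma/4)\,\tau_{N-2}.
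\end{equation}

As long as $W(0),\dots,W(n-1)\le\eta$, summation of \eqref{eq:blocks} gives, for $1\le j\le N-2$,
\begin{align}
\log\frac{A_j(n)}{B_j(n)}&=\tau(n)-\tau_j+O(E_n),\label{eq:I1}\\
\log\frac{y_jW}{A_jB_{j-1}}(n)&=\log\frac{y_jW}{A_jB_{j-1}}(0)+O(E_n).\label{eq:I2}
\end{align}
In one return, $\log(W/B_j)$ increases by $A_j+O(W^2)$. On the other hand, $W/B_j=1+A_j/B_j$, so \eqref{eq:I1} yields
\[
\log\frac{W(n)}{B_j(n)}=(\tau(n)-\tau_j)_++O(1+E_n),
\]
where $u_+=\max(u,0)$. Summing $\log(W^+/W)=h+O(W^2)$ and using \eqref{eq:h}, we obtain
\begin{equation}\label{eq:I3}
\log\frac{W(n)}{W(0)}=H(\tau(n))+O(1+E_n),\qquad H(\tau)=-\bar\sigma\tau+\sum_jd_j(\tau-\tau_j)_+ .
\end{equation}
The constants in \eqref{eq:I1}--\eqref{eq:I3} depend only on $\mu$ and $N$.

\emph{Step 2: the error stays bounded.} The function $H$ is convex and $1$-Lipschitz. It has slope $-\bar\sigma$ on $[0,\tau_{N-2}]$ and slope $\sigma_1$ on $[\tau_1,\infty)$. By \eqref{eq:h} and \eqref{eq:spread}, $H(\tau)\le-\bar\sigma\tau/2$ on $[0,\tau_1]$.

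Suppose that $W(k)\le\eta$ for $k<n$ and that $E_n\le1$. Then \eqref{eq:I3} gives, for $k\le n$,
\begin{equation}\label{eq:two}
W(k)\le
\begin{cases}
C_1W(0)\,e^{-\bar\sigma\tau(k)/2}&\text{if }\tau(k)\le\tau_1,\\
C_1W(n)\,e^{-\sigma_1(\tau(n)-\tau(k))}&\text{if }\tau(k)\ge\tau_1 .
\end{cases}
\end{equation}
If also $W(n)\le\eta$, all increments of $\tau$ involved are at most one. Comparison with the integrals of the two exponentials then gives
\[
E_{n+1}=\sum_{k\le n}W(k)\bigl(\tau(k+1)-\tau(k)\bigr)\le C_2\eta .
\]
Here $C_1$ and $C_2$ depend only on $\mu$ and $N$. We require $\eta<\min(1/C_1,1/C_2)$. By induction, $E_n\le1$ up to and including the exit.

If there were no exit, $E_n\le1$ would force $W(n)\to0$. This contradicts \eqref{eq:I3}, because $H$ is bounded below. So $n_*$ is finite, and $\eta<W(n_*)\le2\eta$. Put $\tau_*=\tau(n_*)$. Since $C_1W(0)<\eta$, the first line of \eqref{eq:two} shows that $\tau_*>\tau_1$.

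\emph{Step 3: the exit state.} By \eqref{eq:I3}, $H(\tau_*)=O(1)$. This means $\sigma_1\tau_*=\sum_jd_j\tau_j+O(1)$. With \eqref{eq:h} and \eqref{eq:tauj},
\begin{equation}\label{eq:taustar}
\tau_*=(1+\rho)L+O(R+1).
\end{equation}
For small $\theta_0$ and large $L_0$ we thus have $\tau_*\asymp L$, which is the second part of \eqref{eq:time}. We also have $\tau_*-\tau_1\ge L$.

By \eqref{eq:I1} and \eqref{eq:tauj}, the exit state satisfies $B_j/A_j\asymp e^{-\tau_*}/X_j=O(e^{-L})$. Hence $y_1\ge\eta/2$, $A_j\asymp1$ and $B_j\asymp e^{-\tau_*}/X_j$ at the exit. At the entry, $y_jW/(A_jB_{j-1})\asymp\xi_j/X_j$. So \eqref{eq:I2} gives
\begin{equation}\label{eq:exit}
\bar x_j\asymp e^{-\tau_*}\Bigl(\frac1{X_{j-1}}-\frac1{X_j}\Bigr),\qquad2\le j\le N-2 .
\end{equation}
Since $y_{N-1}=B_{N-2}$, this also holds for $j=N-1$ if we set $X_{N-1}=\infty$.

Consider the M\"obius map $z\mapsto e^{-\tau_*}(1/X_1-1/z)$. It sends $X_1$ to $0$ and $0$ to $\infty$. The right sides of \eqref{eq:exit} are the consecutive distances between the images of $X_1,\dots,X_{N-2},\infty$. They therefore form a vector whose shape is exactly $R$ and whose sum is $e^{-\tau_*}/X_1$. Together with \eqref{eq:R} and \eqref{eq:taustar}, this proves \eqref{eq:LR}.

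\emph{Step 4: duration and distance to $\Gamma$.} The minimum of $H$ is attained in $[\tau_{N-2},\tau_1]$ and equals $-\bar\sigma L+O(R+1)$. By \eqref{eq:I3}, the smallest value $W_{\min}$ during the passage satisfies $\log W_{\min}=-\bar\sigma L+O(R+1)$. Since $1/W^+-1/W=O(1)$,
\[
c\Bigl(\frac1{W_{\min}}-\frac1{\eta_0}\Bigr)\le n_*\le\frac{\tau_*}{W_{\min}} .
\]
This proves the first part of \eqref{eq:time}.

For $\tau(n)\le\tau_{N-2}/2$, equation \eqref{eq:I1} gives $A_{N-2}=O(e^{-cL})$, so the state is that close to $\Pi_{N-1}\subset\Gamma$. For $\tau(n)\ge(\tau_1+\tau_*)/2$ it gives $B_1=O(e^{-cL})$, so the state is that close to $\Pi_1$. In between, $W=O(e^{-cL})$ by \eqref{eq:two} with $n=n_*$.
\end{proof}

\subsection{Repeated beats}

Fix a small $\eta$ as in Lemma~\ref{lem:passage} and let $J=[\eta/(2w_1),2\eta/w_1]$. By (H), $Y_1^n\to2\pi$ uniformly on $J$. Choose $n_0$ so that $F\circ K^{n_0}$ maps the part $\{x_1\in J\}$ of $\Pi_1$ into $\{W\le\eta^2/2\}$. The image is a compact subset of $\Pi_{N-1}\setminus\{v_0\}$. Choose $\eta_0>0$ with $W\ge2\eta_0$ on it.

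Call a state \emph{admissible} if $x_1\in J$ and the vector $(x_2,\dots,x_{N-1})$ is positive with $L\ge L_*$ and $R\le\theta L$. The map $F\circ K^{n_0}$ multiplies these $N-2$ gaps by factors $\asymp1$ and moves them to the positions $1,\dots,N-2$. If $\theta\le\theta_0/2$ and $L_*$ is large, the image of an admissible state satisfies the assumptions of Lemma~\ref{lem:passage}. The following exit state again has $x_1\in J$, and its size and shape obey
\[
|L'-\rho L|\le C(R+1),\qquad R'\le R+C .
\]
Here $C$ does not depend on $\theta$ or $L_*$. Take first $\theta$ small and then $L_*$ large. Then $L'\ge\frac{1+\rho}2L$ and $R'\le\theta L+C\le\theta L'$. So the exit state is admissible.

An admissible orbit thus passes through admissible states at times $t_1<t_2<\dots$, with sizes $L_k$ and shapes $R_k$. We have $R_k=O(k)$ and $L_{k+1}=\rho L_k+O(k)$. Summing the increments of $L_k/\rho^k$ gives
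\[
L_k=\ell'\rho^k+O(k),
\]
and $\ell'>0$ because $L_k$ grows at least exponentially. By \eqref{eq:time},
\[
\log(t_{k+1}-t_k)=\bar\sigma\ell'\rho^k+O(k),\qquad\int_{t_k}^{t_{k+1}}\Delta\,dt\asymp\rho^k .
\]
Hence $\log t_k=\ell\rho^k+O(k)$ with $\ell=\bar\sigma\ell'/\rho$, and $\int_0^T\Delta\,dt\asymp\log T$. Also $\Delta(t_k)\ge\eta/(2w_1)$.

Between $t_k$ and $t_{k+1}$ the distance to $\Gamma$ is $O(e^{-cL_k})$. This includes the spikes within a return, since $F$ is Lipschitz and preserves $\Gamma$. So the orbit converges to $\Gamma$.

Suppose that $\Delta$ stayed bounded away from zero along a sequence of times whose distance to $\{t_k\}$ tends to infinity. These times lie in passages, ever farther from both ends. The nearest states of the corresponding $K$-orbits would accumulate at a nonsynchronous point of $\Gamma$ whose full $K$-orbit lies in $\{W\le\eta\}$. By (H), however, that orbit joins two different vertices. This is impossible for small $\eta$.

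Finally, let $\mathcal B$ be the union of the images of the interior of the admissible set under $F^n$, $n\in\mathbb Z$. It is open, and its orbits have all the properties just proved.

Let $z\in\Gamma$ be nonsynchronous. Since $Y_1(\delta)\le2\delta$ for $\delta\le\eta/w_1$, assumption (H) gives an $n\in\mathbb Z$ such that $F^nz$ lies on $\Pi_1$ with $x_1$ in the interior of $J$. The map $F^n$ changes gaps by factors $\asymp1$. By \eqref{eq:R}, $\mathcal B$ therefore contains every state close enough to $z$ whose $N-2$ small gaps are positive and satisfy
\[
\min_j\xi_j\ge\Bigl(\sum_j\xi_j\Bigr)^{1+\theta/3}.
\]
In the ball of radius $r$ about $z$ in $\X$, the remaining states have a gap of size $O(r^{1+\theta/3})$. They fill a fraction $O(r^{\theta/3})$ of the ball. So $\mathcal B$ has density one at $z$, and Theorem~\ref{thm:loop}(a) is proved. \qed

\end{document}
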